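\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Av}{\mathcal E}
\newcommand{\Hp}{\mathcal P}
\newcommand{\Fl}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{Sharp Lower Endpoints and Extremizers of the\\
Recht--R\'e Problem for Every Product Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sampling without replacement leads to the average of all products of $m$
distinct matrices out of $n$ positive semidefinite ones. Its smallest possible
eigenvalue was known exactly for $m=2$, and numerically for six further pairs
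$(m,n)$. We determine it for $m=3,4,5$ and all $n$, and for every larger $m$
once $n\ge C_0m^2$. It is the minimum of an explicit polynomial in one variable,
and the quadratic order of the range is optimal for this formula. For $m\ge4$
we characterize all equality cases. It follows that $B_i\succeq0$ and
$\sum_iB_i\preceq I$ imply
\[
 \sum_{i_1,\dots,i_m\ \mathrm{distinct}}B_{i_1}\cdots B_{i_m}
 \succeq-\cos^m(\pi/m)\,I\qquad(m\ge4),
\]
with the best constant independent of $n$. We also obtain closed forms for the
numerical lower endpoints of Lai and Lim, including the one that disproved the
Recht--R\'e conjecture, and we prove the four-factor case of that conjecture.
The main tool represents the average as a corner of a power of one block
tridiagonal matrix.
\end{abstract}

\section{Introduction}

Run a gradient method for $m$ steps on a sum of $n$ quadratics, using no summand
twice. The mean error is then governed by the average of
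$A_{i_1}\cdots A_{i_m}$ over distinct indices. Suppose that the $A_i$ are
positive semidefinite with mean at most $I$. Recht and R\'e \cite{RR}
conjectured that the spectrum of this average lies in $[-1,1]$. For commuting
matrices it lies in $[0,1]$, so its lower endpoint measures an effect due
entirely to noncommutativity.

The conjecture was disproved at that endpoint. Lai and Lim \cite{LL}, extending
work of Zhang \cite{Zhang}, proved the conjecture for $m\le3$. They computed the
endpoints for $n\le5$ by semidefinite programming and found an eigenvalue below
$-1$ for $m=n=5$. De Sa \cite{DS} gave explicit counterexamples, and Albar,
Junge and Zhao \cite{AJZ} had earlier proved the general norm bound $m^m$.
For $m=2$, J.~Zhao \cite{Zhao} recently showed that the Lai--Lim lower bound
$-1/4$ is attained for every $n$, and classified the extremizers. To our
knowledge no exact lower endpoint was available for $m\ge3$. The conjecture
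itself is listed as open for $m=4$ in \cite{LL,Zhao4}.

One family of matrices accounts for all of these values. Let $e\in\R^n$ be a
unit vector and let $h_1,\dots,h_n$ be the unit vertices of a centered regular
simplex in $e^\perp$. For $s,y\in[0,1]$ put
\begin{equation}\label{eq:family}
 A_i^\star=b_ib_i^T+\frac{(n-1)y}{n-2}\,(I-ee^T-h_ih_i^T),\qquad
 b_i=\sqrt s\,e+\sqrt{(n-1)(1-y)}\,h_i .
\end{equation}
The choice $(s,y)=(1/2,0)$ is the extremizer of \cite{Zhao}, and
$(1,\frac{n-2}{n-1})$ is De Sa's simplex example. We prove that the best member
of this family is optimal among all tuples, in all dimensions, when $3\le m\le5$
or $n\ge C_0m^2$. Our second result shows that, for $m\ge4$ in this range,
extremality is equivalent to a system of quadratic relations.

The proof writes the average as a corner of $M^m$, where $M$ is block
tridiagonal and $n$ enters only through scalar weights. When all weights equal
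one, the bound reduces to a discrete Wirtinger inequality of the kind studied
in \cite{FTT}. We then prove stability at the natural scale, which is strong
enough to restore the weights with no error term. The representation uses the
classical harmonic decomposition of multilinear polynomials; see \cite{FM}.
The square-root embedding follows \cite{Zhao}, and the bound on powers of $M$
is a relative of Berger's power inequality \cite{Pearcy}. Everything needed is
proved below.

\section{The extremal problem}

All matrices are real. Fix $3\le m\le n$. A tuple of symmetric $d\times d$
matrices is \emph{feasible} if
\[
 A_i\succeq0,\qquad S:=\frac1n\sum_{i=1}^nA_i\preceq I .
\]
Define
\[
 \Av_m(A)=\frac{(n-m)!}{n!}\sum_{i_1,\dots,i_m\ \mathrm{distinct}}
 A_{i_1}\cdots A_{i_m},\qquad
 \mu(m,n)=\inf\lambda_{\min}(\Av_m(A)),
\]
where the infimum is over feasible tuples in all dimensions. Throughout,
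\[
 \kappa=\frac n{n-2},\qquad\chi=1+\kappa,\qquad g=1-y .
\]
Define polynomials in $y$ by
\begin{equation}\label{eq:p}
 p_0=p_1=1,\qquad p_{k+1}=\chi y\,p_k-\kappa y\,p_{k-1}.
\end{equation}
Thus $p_2=y$. If $y=\frac{n(n-2)}{(n-1)^2}\cos^2\varphi$, solving the
recurrence gives
\begin{equation}\label{eq:trig}
 p_{k+1}=\Bigl(\frac{n\cos\varphi}{n-1}\Bigr)^k
 \Bigl(\cos k\varphi-\frac{\cot\varphi\,\sin k\varphi}{n-1}\Bigr).
\end{equation}

\begin{theorem}[Sharp lower endpoint]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose that
\begin{equation}\label{eq:range}
 m\in\{4,5\}\text{ and }n\ge m,\qquad\text{or}\qquad
 m\ge6\text{ and }n\ge C_0m^2 .
\end{equation}
Then $p_m$ has a unique minimizer $y_*$ on $[0,1]$, and
\[
 \mu(m,n)=p_m(y_*)<0 .
\]
For every $n\ge3$,
\[
 \mu(3,n)=\min_{0\le s\le1}\Bigl(s^3-\frac{s(2s+\kappa)^2}{4\chi}\Bigr).
\]
In each case the infimum is attained in dimension $n$ by a tuple
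\eqref{eq:family}.
\end{theorem}

\begin{theorem}[Equality cases]\label{thm:equality}
Assume \eqref{eq:range}, and put $y=y_*$ and $\nu=1+(n-1)g$. For a feasible
tuple and a unit vector $x$, we have $\Av_m(A)x=\mu(m,n)x$ if and only if
\begin{equation}\label{eq:J}
 Sx=x,\qquad A_i^2x=\nu A_ix,\qquad
 (A_iA_l+A_lA_i)x=\chi y(A_i+A_l)x-2\kappa yx\quad(i\ne l).
\end{equation}
Equality requires $d\ge n-1$ and is impossible for positive definite tuples.
\end{theorem}

For example,
\begin{equation}\label{eq:four}
 \mu(4,n)=-\frac{4(\chi^2-1)^3}{27\chi^4}
 =-\frac{n^3(3n-4)^3}{108(n-1)^4(n-2)^2}.
\end{equation}
The numerical values of $-\frac{n!}{(n-m)!}\mu(m,n)$ for $m\ge3$ in
\cite[Table~1]{LL} become the following exact ones.
\begin{center}
\begin{tabular}{ccc}
\toprule
$(m,n)$&Theorem~\ref{thm:main}&Lai--Lim\\
\midrule
$(3,3)$&$(35+13\sqrt{13})/24$&$3.4113$\\
$(3,4)$&$8(13+5\sqrt{10})/27$&$8.5367$\\
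$(3,5)$&$625/36$&$17.3611$\\
$(4,4)$&$16384/729$&$22.4746$\\
$(4,5)$&$831875/10368$&$80.2349$\\
$(5,5)$&$3125(9033+581\sqrt{249})/393216$&$144.6488$\\
\bottomrule
\end{tabular}
\end{center}

\section{An equality construction for every product length}

\begin{proposition}[The simplex family]\label{prop:family}
The tuple \eqref{eq:family} is feasible. For distinct $i_1,\dots,i_k$,
\[
 \ip e{A^\star_{i_1}\cdots A^\star_{i_k}e}=(T^k)_{11},\qquad
 T=\begin{pmatrix}s&-\sqrt{sg}\\ \sqrt{sg}&\kappa y-g\end{pmatrix}.
\]
For $s=1$ this number is $p_k(y)$.
\end{proposition}
\begin{proof}
We have $\sum h_i=0$ and $\sum h_ih_i^T=\frac n{n-1}(I-ee^T)$, so
$S=I-(1-s)ee^T$. Put $\hat h_i=\sqrt{n-1}\,h_i$. For $l\ne i$,
\[
 A_i^\star e=se+\sqrt{sg}\,\hat h_i,\qquad
 A_i^\star\hat h_l=-\sqrt{sg}\,e+\Bigl(\frac y{n-2}-g\Bigr)\hat h_i
 +\frac{(n-1)y}{n-2}\,\hat h_l .
\]
Each partial product therefore sends $e$ to a combination of $e$ and the
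$\hat h_l$ with indices already used. The next factor acts by $T$ on the pair
consisting of the coefficient of $e$ and the sum of the other coefficients.
For $s=1$, the matrix $T$ has trace $\chi y$ and determinant $\kappa y$.
\end{proof}

\section{A block tridiagonal representation}

A \emph{chain} consists of finite-dimensional Euclidean spaces
$H=\bigoplus_{j\ge0}H_j$ and $G=\bigoplus_{j\ge0}G_j$, a unit vector
$x\in H_0$, and maps $R,L:H\to G$ such that
\[
 RH_j\subseteq G_j,\qquad LH_{j+1}\subseteq G_j,\qquad LH_0=0,\qquad
 \Lambda:=I-R^*R-L^*L\succeq0 .
\]
We call $j$ the \emph{level}. Given weights $\kappa_j>0$ with $\kappa_0=1$, let
$K$ act as $\kappa_j$ on $G_j$, and set
\[
 M=(R+L)^*K(R-L),\qquad v_k=M^kx,\qquad a_k=\ip x{v_k}.
\]
The component of $v_k$ in $H_j$ is $v_k^j$. It vanishes for $j>k$.

\begin{proposition}[Representation]\label{prop:chain}
For each feasible tuple and unit vector $x\in\R^d$ there is a chain with
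$H_0=\R^d$, with $G_j=0$ for $j\ge n/2$, and with weights
$\kappa_j=n/(n-2j)$, such that $\Av_k(A)x=v_k^0$ for all $k\le n$.
\end{proposition}
\begin{proof}
Work in $\R[z_1,\dots,z_n]/(z_1^2,\dots,z_n^2)$ with orthonormal monomials.
Let $Z=\sum z_i$. The adjoint of multiplication by $Z$ is
$\partial=\sum\partial_i$, and on degree $j$ we have
$\partial Z-Z\partial=N_j:=n-2j$. Let $\Hp_j$ be the degree-$j$ part of
$\ker\partial$, and let $\Hp_j^i$ be its subspace free of $z_i$. The commutator
identity shows that $\Hp_j=0$ if $N_j<0$. Applied in $n-1$ variables, it shows
that $\Hp_j^i=0$ if $N_j\le0$.

For $h\in\Hp_j^i$ put $\iota_ih=(N_jz_i-Z)h$. Since $\partial(z_ih)=h$ and
$\partial Zh=N_jh$,
\[
 \iota_ih\in\Hp_{j+1},\qquad \iota_ih\perp\Hp_{j+1}^i,\qquad
 \norm{\iota_ih}^2=N_j(N_j-1)\norm h^2,\qquad
 \partial_i\iota_ih=(N_j-1)h .
\]
If $N_j\ge2$ and $f\in\Hp_{j+1}$, then $f-\iota_i\partial_if/(N_j-1)$ is free of
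$z_i$. So every $f\in\Hp_{j+1}$ splits orthogonally as
$f=\rho_if+\iota_i\lambda_if$, where $\rho_if\in\Hp_{j+1}^i$ and
$\lambda_if=\partial_if/(N_j-1)\in\Hp_j^i$. On $\Hp_0$ put $\rho_i=I$ and
$\lambda_i=0$. Rescale the inner products of the $\Hp_j$, $j\ge1$, so that the
$\iota_i$ are isometries when $N_j\ge2$. Then
$\rho_i^*\rho_i+\lambda_i^*\lambda_i=I$. Take $H_j=\R^d\otimes\Hp_j$,
$G_j=\bigoplus_i\R^d\otimes\Hp_j^i$ and
\[
 R=\bigl(n^{-1/2}A_i^{1/2}\otimes\rho_i\bigr)_i,\qquad
 L=\bigl(n^{-1/2}A_i^{1/2}\otimes\lambda_i\bigr)_i .
\]
This is a chain with $\Lambda=(I-S)\otimes I$.

For $h\in\Hp_j^i$ we have $z_ih=(Zh+\iota_ih)/N_j$ and $z_i\iota_ih=-Zz_ih$.
Hence, for $f^j\in\Hp_j$ vanishing for $j>k$,
\[
 z_i\sum_jZ^{k-j}f^j
 =\sum_{j<n/2}\frac{Z^{k-j}}{N_j}(Z+\iota_i)(\rho_if^j-\lambda_if^{j+1}).
\]
Induction on $k$ now gives
\begin{equation}\label{eq:generating}
 \Bigl(\sum_iz_iA_i\Bigr)^kx=\sum_jZ^{k-j}v_k^j .
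\end{equation}
Add all coefficients on both sides. On degree $j$, applying $Z$ multiplies the
coefficient sum by $n-j$, and applying $\partial$ multiplies it by $j$. So the
terms with $j\ge1$ contribute zero, and the term $j=0$ contributes
$\frac{n!}{(n-k)!}v_k^0$. The left side gives the sum over distinct indices.
\end{proof}

We collect some identities valid in every chain. Write
\[
 r_k^j=Rv_k^j,\qquad l_k^j=Lv_k^{j+1},\qquad q_k^j=r_k^j-l_k^j,
\]
and abbreviate $q_k=q_k^0$, $l_k=l_k^0$, $u_k=v_k^1$. The dynamics reads
\begin{equation}\label{eq:dyn}
 v_k^j=\kappa_jR^*q_{k-1}^j+\kappa_{j-1}L^*q_{k-1}^{j-1}.
\end{equation}
If $J=(-1)^j$ on level $j$, then $(R+L)J=J(R-L)$ and $JMJ=M^*$. Therefore
\begin{equation}\label{eq:hankel}
 a_{2k}=\sum_j(-1)^j\norm{v_k^j}^2,\qquad
 a_{k+l+1}=\sum_j(-1)^j\kappa_j\ip{q_k^j}{q_l^j}.
\end{equation}
The column $W=2^{-1/2}\binom{R+L}{R-L}$ is a contraction, so
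$\norm{2WW^*-I}\le1$. Its off-diagonal block gives
$\norm{(R-L)(R+L)^*}\le1$, whence
\begin{equation}\label{eq:power}
 \norm{M^k}\le2\norm K^k .
\end{equation}
Pairing \eqref{eq:dyn} with $v_k^j$ yields, for $j,k\ge1$, the balance law
\begin{equation}\label{eq:balance}
 \ip{r_k^j}{r_k^j-\kappa_jq_{k-1}^j}
 +\ip{l_k^{j-1}}{l_k^{j-1}-\kappa_{j-1}q_{k-1}^{j-1}}
 +\norm{\Lambda^{1/2}v_k^j}^2=0 .
\end{equation}
Adjacent levels will be combined using
\begin{equation}\label{eq:square}
 w\ip r{r-p}+w'\ip l{l-p}
 =\frac{ww'}{w+w'}\norm{r-l}^2-\frac{w+w'}4\norm p^2
 +(w+w')\Bigl\|\frac{wr+w'l}{w+w'}-\frac p2\Bigr\|^2 .
\end{equation}

Let $P=RR^*$ on $G_0$. Then $0\preceq P\preceq I$ and $l_k=Pq_{k-1}-q_k$, so
\begin{equation}\label{eq:G}
 \Fl_k:=\ip{l_k}{l_k-q_{k-1}}=\ip{q_k-Pq_{k-1}}{q_k+(I-P)q_{k-1}}.
\end{equation}
The case $j=k=1$ of \eqref{eq:balance} is
\begin{equation}\label{eq:first}
 \Fl_1+\norm{q_1^1}^2+\norm{\Lambda^{1/2}u_1}^2=0 .
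\end{equation}
In an eigenbasis of $P$, expressions such as \eqref{eq:G} split into scalar
quadratic forms. We write $s$ for the eigenvalue, put $\sigma=1-s$, and keep the
names $q_k,l_k$ for the coordinates. Since $q_0=Rx$, its coordinate vanishes
when $s=0$, and we then read $q_0^2/s$ as zero. With this convention,
\begin{equation}\label{eq:one}
 1=\norm{x_0}^2+\sum q_0^2/s,
\end{equation}
where $x_0$ is the component of $x$ in $\ker R$.

Finally, call a chain \emph{ideal with parameter $y$} if
\[
 \Lambda x=0,\qquad l_1=gq_0,\qquad\Lambda u_1=0,\qquad L^*Ru_1=0 .
\]
In that case $Mx=x+u_1$ and $Mu_1=-gx+(\kappa_1y-g)u_1$. So $a_k=p_k(y)$ and
$q_k=p_{k+1}(y)q_0$, with $\kappa=\kappa_1$ in \eqref{eq:p}. Ideal chains exist
for all $y\in[0,1]$, with $H_0,H_1,G_0,G_1$ one-dimensional.

\section{Three, four and five factors}

In this section the weights are those of Proposition~\ref{prop:chain}.

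\begin{proof}[Proof of Theorem~\ref{thm:main} for $m=3$]
By \eqref{eq:hankel} and \eqref{eq:first}, and then minimizing over $l_1$,
\[
 a_3\ge\norm{Pq_0-l_1}^2+\kappa\ip{l_1}{l_1-q_0}
 \ge\norm{Pq_0}^2-\frac{\norm{(2P+\kappa)q_0}^2}{4\chi}.
\]
Since $q_0=Rx$ and $R^*R=S$ on $H_0$, the last expression is
$\ip x{(S^3-S(2S+\kappa)^2/4\chi)x}$. Proposition~\ref{prop:family} with
$g=(2s+\kappa)/(2\chi)$ gives attainment.
\end{proof}

For $m\ge4$ we prove that $a_m\ge\min p_m$, and that equality forces the chain
to be ideal with a uniquely determined parameter. By
Proposition~\ref{prop:family}, each minimizer of $p_m$ gives an equality case,
and it is recovered as $a_2$. So this proves Theorem~\ref{thm:main}.

\begin{proof}[The case $m=4$]
Here $2<\chi\le3$ and $p_4=y^2(1-\chi^2g)$. Put
\[
 E=\frac{\chi^2-1}3>1,\qquad y=\frac{2E}{\chi^2},\qquad c=Ey^2=-p_4(y),\qquad
 t=\chi y-\kappa=\frac{\kappa(2-\chi)}{3\chi}<0 .
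\]
We have $u_2-tu_1=L^*(q_1-tq_0)+\kappa R^*q_1^1$, and
\begin{equation}\label{eq:u12}
 \norm{u_1}^2=\ip{l_1}{q_0},\qquad
 \ip{u_1}{u_2}=\ip{l_1}{q_1}+\kappa\norm{q_1^1}^2 .
\end{equation}
Since $\Lambda\succeq0$, it follows that
\[
 \norm{u_2}^2\le\norm{q_1-tq_0}^2+\kappa(\kappa+2t)\norm{q_1^1}^2
 +2t\ip{l_1}{q_1}-t^2\ip{l_1}{q_0}.
\]
Note that $\kappa+2t>0$. Insert this bound, \eqref{eq:first} and \eqref{eq:one}
into
\begin{equation}\label{eq:a4}
 a_4=\ip{q_1}{Pq_1}-\norm{u_2}^2+\norm{v_2^2}^2 .
\end{equation}
After substituting $q_1=sq_0-l_1$, we find that $a_4+c$ is at least the sum of
the forms
\[
 E(l_1-gq_0)^2-\sigma\bigl(l_1-(s+t)q_0\bigr)^2
 +\sigma\Bigl(\frac cs+t^2-2t\sigma\Bigr)q_0^2 .
\]
For $s=0$ the form is $(E-1)l_1^2$. For $0<s<1$, minimize over $l_1$ and use
$E/(E-\sigma)\le1/s$. The form is positive definite provided
$(s+t-g)^2<c$. This holds because
\[
 \frac12\le g-t=\frac12+\frac{(\chi-2)^2(2\chi+1)}{6\chi^2}
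 <\frac\chi4\le y\sqrt E .
\]
Thus $a_4\ge-c$. Equality forces $x_0=0$, leaves only coordinates with $s=1$,
and gives $l_1=gq_0$, $\Lambda u_1=0$ and $v_2^2=0$. The chain is then ideal.
\end{proof}

\begin{proof}[The case $m=5$]
Now $2<\chi\le8/3$. By the intermediate value theorem there is
$\rho\in(1.14,1.31)$ with $\chi=(6\rho-2)/(\rho(4\rho-3))$. Put
\[
 y=\frac{\kappa\rho}\chi=\rho(2-\rho)\frac{4\rho-1}{6\rho-2},\quad
 D=\kappa y,\quad\beta=\frac{2\rho-1}{2\rho\kappa},\quad
 \gamma=\frac y2\Bigl(1-\frac{\rho-1}{n-2}\Bigr).
\]
Then $0.65<y<1$ and $\gamma>0.29$. Add \eqref{eq:balance} for $k=2$ and
$j=1,2$ with weights $1$ and $2\rho-1$. Since
$\rho\kappa^2/2=D(1+\kappa/n)$, identity \eqref{eq:square} gives
\begin{equation}\label{eq:five}
 \Fl_2+\beta\kappa\norm{q_2^1}^2\le D(1+\kappa/n)\norm{q_1^1}^2 .
\end{equation}
By \eqref{eq:hankel}, $a_5\ge\norm{q_2}^2-\kappa\norm{q_2^1}^2$. The two
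expressions for $a_3$ in \eqref{eq:hankel} give
$\kappa\norm{q_1^1}^2=\norm{q_1}^2-\ip{q_0}{q_2}$. Together with
\eqref{eq:first}, these facts yield
\[
 \frac{\beta a_5}D+\gamma\ge
 \gamma+\Fl_1+\frac{\Fl_2+\beta\norm{q_2}^2}D
 -\frac{\norm{q_1}^2-\ip{q_0}{q_2}}n .
\]
Put $h=s\sigma\in[0,1/4]$, and use \eqref{eq:one} and $1/s\ge1+h$. After
reversing the sign of $q_1$ when $s<1/2$, each scalar form in $(q_0,q_1,q_2)$ is
at least the form with matrix
\[
 N(h)=\begin{pmatrix}
 \gamma-(1-\gamma)h&-r&\frac1{2n}\\
 -r&1-\frac1n-\frac hD&-\frac rD\\
 \frac1{2n}&-\frac rD&\frac{1+\beta}D
 \end{pmatrix},\qquad r=\tfrac12\sqrt{1-4h}.
\]
The definitions of $\gamma$, $y$ and $\rho$ say, row by row, that $N(0)$
annihilates $v=(1,y,D(\rho-1))=(p_1,p_2,p_3)$.

The corner diagonal entries are at least $0.11$ and $0.6$, and
$\frac1{2n}\le0.1$. So the block in rows and columns $1,3$ is positive
definite, and $N(1/4)\succ0$. The determinant of $N(h)$ is a polynomial of
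degree at most two that vanishes at $0$. Its derivative there is a positive
multiple of
\[
 v^TN'(0)v=\gamma-1-\frac y\kappa+2y\rho\ge\gamma-1+y(2\rho-1)>0 .
\]
Hence the affine function $\det N(h)/h$ is positive on $[0,1/4]$. It follows
that $N(h)\succ0$ for $h>0$, and that $N(0)\succeq0$ has kernel $\R v$. Thus
$a_5\ge-\gamma D/\beta$.

Every step is an equality for an ideal chain with parameter $y$, so the bound
equals $p_5(y)$. Conversely, equality gives $\Lambda x=0$, $l_1=gq_0$ and
$\Lambda u_1=0$. Then $r_2^1=\kappa\rho q_1^1$, and the square discarded in
\eqref{eq:five} forces $l_2^1=0$. Finally
$\norm{v_2^2}^2=\kappa\ip{l_2^1}{q_1^1}=0$.
\end{proof}

\section{The unweighted bound and its stability}

In this section $m\ge6$ and all weights equal one. From now on, constants in
$O(\cdot)$ and $\lesssim$ are absolute. Put
\[
 \theta=\frac\pi m,\qquad D=\cos^2\theta,\qquad
 \Sigma=a_m+\cos^m\theta,\qquad
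 c_k=\frac{\sin(k+1)\theta}{2\cos\theta\sin k\theta}
 =\frac{1+\tan\theta\cot k\theta}2 .
\]
We have $D\ge3/4$ and $\cos^m\theta\ge0.42$. An ideal chain with
$y=\cos^2\varphi$ has
\begin{equation}\label{eq:limit}
 a_m=\cos^{m-1}\varphi\,\cos(m-1)\varphi,\qquad
 \frac{da_m}{d\varphi}=-(m-1)\cos^{m-2}\varphi\,\sin m\varphi .
\end{equation}
So $\Sigma=0$ for $\varphi=\theta$.

Let $P_+$ be the spectral projection of $P$ for $[1/2,1]$. Put $P_-=I-P_+$,
$V=P_+-P_-$ and $Y_k=(\cos\theta)^{-k}V^kq_k$ for $0\le k<m$. Define
\[
 \mathcal W(Y)=\sum_{k=0}^{m-1}
 \Bigl(\norm{Y_k}^2-\frac{\ip{Y_k}{Y_{k+1}}}{\cos\theta}\Bigr),
 \qquad Y_m:=-Y_0 .
\]
By the Fourier transform, this form has eigenvalues
$1-\cos((2i+1)\theta)/\cos\theta\in[0,3]$. Its kernel is spanned by
$\cos k\theta$ and $\sin k\theta$.

\begin{lemma}[The lower-bound slack]\label{lem:slack}
We have $\Sigma\ge0$ and
\begin{gather}
 \norm{\Lambda^{1/2}x}^2+\sum_{k=0}^{m-1}\ip{q_k}{P(I-P)q_k}
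 +\mathcal W(Y)\lesssim\Sigma,\label{eq:slack0}\\
 \sum_{k=1}^{m-2}\Bigl(\sum_{j=1,2}\bigl(\norm{\Lambda^{1/2}v_k^j}^2
 +\norm{\omega_k^j}^2\bigr)
 +\sum_{j\ge2}\frac{j^2}{m^2}\norm{q_k^j}^2\Bigr)\lesssim\Sigma .
 \label{eq:slack1}
\end{gather}
Here $\omega_k^j=r_k^j-c_k^{(j)}q_k^j-\frac12q_{k-1}^j$, with
$c_k^{(1)}=c_k$ and $c_k^{(2)}=\frac12+O(1/m)$.
\end{lemma}
\begin{proof}
Add $D^{-1}$ times \eqref{eq:first} to the identities \eqref{eq:balance} for
$2\le k\le m-1$, taken with the multipliers
\[
 w_k^1=D^{-k},\qquad
 w_k^j=D^{-k}\,\frac{\sin(k+1)\theta}{\sin(k-1)\theta}\,
 \exp\frac{(j-2)^2(m-k)}{2m^2}\quad(j\ge2).
\]
Apply \eqref{eq:square} in each $G_j$, $j\ge1$. Its last term supplies the
squares $\norm{\omega_k^j}^2$; also $\omega_1^j=0$. The coefficient of
$\norm{q_k^j}^2$ is $h^+-h^-$, where
\[
 h^+=\frac{w_k^jw_k^{j+1}}{w_k^j+w_k^{j+1}},\qquad
 h^-=\frac{w_{k+1}^j+w_{k+1}^{j+1}}4 .
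\]
For $j=1$ both equal $D^{-k}c_k$, with $h^+=D^{-1}$ when $k=1$. No term remains
at $k=m-1$, because $w_{m-1}^j=0$ for $j\ge2$.

Let $2\le j\le k\le m-2$. Then $w_k^j\ge1/3$. The identity
$\sin(k+2)\theta\sin(k-1)\theta
=\sin(k+1)\theta\sin k\theta-\sin\theta\sin2\theta$ gives
\[
 w_{k+1}^2/w_k^2\le(1-\sin\theta\sin2\theta)/D\le e^{-7/m^2},
\]
where the superscript $2$ is the level. Also
$4ww'/(w+w')^2\ge\exp(-\frac14\log^2(w'/w))$. With $i=j-2$ we obtain
\[
 \frac{h^-}{h^+}\le\exp\frac{-7-i^2/2+(2i+1)^2/16}{m^2}\le e^{-j^2/(8m^2)} .
\]
Thus the left side of \eqref{eq:slack1} is at most a constant times
$-\sum_{k=1}^{m-1}D^{-k}\Fl_k$.

Put $t_k=(\cos\theta)^{-k}q_k$. By \eqref{eq:hankel}, \eqref{eq:G} and
\eqref{eq:one}, the quantity $\Sigma/\cos^m\theta+\sum_kD^{-k}\Fl_k$ equals
$\norm{x_0}^2$ plus the sum of the forms
\[
 \frac\sigma st_0^2+\sum_{k=0}^{m-1}t_k^2
 +\frac{1-2s}{\cos\theta}\sum_{k=1}^{m-1}t_kt_{k-1}
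 -\frac{s\sigma}D\sum_{k=0}^{m-2}t_k^2+\frac{t_0t_{m-1}}{\cos\theta}.
\]
Let $\delta=\min(s,\sigma)$ and subtract $(1-2\delta)\mathcal W(Y)$. What
remains is
\[
 \frac\sigma st_0^2+2\delta\sum_{k=0}^{m-1}t_k^2
 -\frac{s\sigma}D\sum_{k=0}^{m-2}t_k^2+\frac{b\,t_0t_{m-1}}{\cos\theta},
 \qquad0\le b\le2\sigma .
\]
We have $s\sigma/D\le4\delta/3$, and the last term has absolute value at most
$\frac{4\sigma}{5s}t_0^2+\frac53\delta t_{m-1}^2$. So the remainder is at least
$\frac\sigma{5s}t_0^2+\frac\delta3\sum t_k^2$. Finally,
$\mathcal W(Y)\le3\sum t_k^2$ and
$\norm{\Lambda^{1/2}x}^2=\norm{x_0}^2+\sum\sigma t_0^2/s$. All claims follow.
\end{proof}

We next turn this slack into an almost invariant plane. A \emph{pair} consists
of unit vectors $e\in H_0$ and $f\in H_1$ with $Re,Rf\ne0$ and
$\ip{Lf}{Re}\ge0$. Put $e'=Re/\norm{Re}$ and $f'=Rf/\norm{Rf}$. The
\emph{angle} $\vartheta\in[0,\pi/2]$ of the pair is given by
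$\sin\vartheta=\ip{Lf}{e'}$, and its \emph{defect} is
\[
 \norm{x-e}+m\bigl(\norm{Lf-\sin\vartheta\,e'}+\norm{L^*e'-\sin\vartheta\,f}
 +\norm{L^*f'}+\norm{\Lambda^{1/2}e}+\norm{\Lambda^{1/2}f}\bigr).
\]
A pair with defect zero makes the chain ideal with parameter
$\cos^2\vartheta$.

\begin{lemma}[Stability]\label{lem:pair}
If $\eps=\sqrt{m\Sigma}$ is below an absolute constant, there is a pair with
defect $O(\eps)$ and angle $\theta+O(\eps/m)$.
\end{lemma}
\begin{proof}
Compare \eqref{eq:dyn} with $v=R^*Rv+L^*Lv+\Lambda v$ at levels $1$ and $2$,
and eliminate $r_k^j$ using $\omega_k^j$. With $X_k=L^*q_k^1$ we get, for
$1\le k\le m-2$,
\begin{align}
 c_ku_{k+1}-\tfrac12u_k&=L^*(c_kq_k+\tfrac12q_{k-1}-l_k)+\text{error},
 \label{eq:r1}\\
 (1-c_k)X_k+\tfrac12X_{k-1}&=R^*(c_k^{(2)}q_k^2-\tfrac12q_{k-1}^2)
 +\text{error}.\label{eq:r2}
\end{align}
The matrix of $\mathcal W$ dominates a third of its square, and
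$(P-P_+)^2\preceq P(I-P)$. Hence also
\begin{equation}\label{eq:r3}
 q_{k+1}=2DVq_k-Dq_{k-1}+\text{error},\qquad
 l_k=P_+q_{k-1}-q_k+\text{error}.
\end{equation}
By Lemma~\ref{lem:slack}, the squared norms of all these errors sum to
$O(\Sigma)$.

\emph{Step 1: the first three iterates.}
Write $\approx$ for equality up to $O(\sqrt\Sigma)$. Put $\Gamma=LL^*$ on
$G_0$, $\xi=(\Gamma-\sin^2\theta)q_0$ and $\xi_\pm=P_\pm\xi$. Since
$Pq_0\approx Vq_0\approx q_0$, we have $q_1\approx Dq_0-\xi$. By
\eqref{eq:r3},
\[
 q_2\approx(2D^2-D)q_0-2DV\xi,\qquad
 q_3\approx(4D^3-3D^2)q_0-(4D^2-D)\xi .
\]
Here $c_1=1$ and $c_2=1-1/(4D)$. For $k=1$, \eqref{eq:r1} gives
$u_2\approx2L^*q_1$. Applying $L$ to the cases $k=1,2$ gives
\[
 l_2\approx2\Gamma q_1,\qquad c_2l_3\approx\Gamma(c_2q_2+\tfrac32q_1-l_2).
\]
On substituting, the multiples of $q_0$ cancel and leave
\[
 \Gamma\xi\approx\tfrac12\xi_++2D\xi_-,\qquad
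 \Gamma\bigl(4D\xi_+-(4D-2)\xi_-\bigr)\approx(2D-\tfrac12)\xi_+ .
\]
Therefore
\[
 \Gamma\xi_-\approx\frac{\xi_+}{4(4D-1)}+\frac{4D^2}{4D-1}\,\xi_- .
\]
The last coefficient is at least $9/8$, while $\norm\Gamma\le1$ and
$\xi_+\perp\xi_-$. So $\xi_-\approx0$, and then $\xi_+\approx0$.

It follows that $u_2\approx2Du_1$. Since
$\omega_2^1=(1-c_2)Ru_2+c_2l_2^1-\frac12Ru_1$, we get $l_2^1\approx0$. Now
$X_1=v_2^2$ and $Rv_2^2=q_2^2$, so \eqref{eq:slack1} gives
$X_1=O(m\sqrt\Sigma)$. If $m$ is below any fixed constant, the pair
$(x,u_1/\norm{u_1})$ proves the lemma. We may assume that $m$ is large.

\emph{Step 2: crude bounds.}
We have $2(1-c_k)=\sin(k-1)\theta/(\cos\theta\sin k\theta)$. By \eqref{eq:r2},
consecutive terms of $X_k/(\cos^k\theta\sin k\theta)$ therefore sum to
$O(m^2\sqrt\Sigma)$. Thus $X_k=O(m^3\sqrt\Sigma)$ for $k\le m-2$.

Write $Y_k=\alpha\cos k\theta+\beta\sin k\theta+\zeta_k$ with $\zeta$
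orthogonal to the kernel of $\mathcal W$. The eigenvalues of $\mathcal W$ show
that $\sum\norm{\zeta_{k+1}-\zeta_k}^2\lesssim\Sigma$. As
$\zeta_m=-\zeta_0$, this gives $\zeta_k=O(\eps)$. Step 1 says that
$Y_1\approx\cos\theta\,Y_0$. Hence
\begin{equation}\label{eq:modes}
 Y_k=q_0\cos k\theta+\beta\sin k\theta+O(\eps),\qquad
 \beta=O(m\sqrt\Sigma).
\end{equation}
In particular $P_-q_k=O(m\sqrt\Sigma)$.

\emph{Step 3: smooth averages.}
A \emph{test function} is a function $\eta$, possibly depending on $m$, that is
supported in a fixed compact subinterval of $(0,\pi)$ and has each derivative
bounded uniformly in $m$. Only finitely many will be needed. For a sequence $U$
write $U[\eta]=\theta\sum_k\eta(k\theta)U_k$. Call $U$ \emph{negligible} if
$U[\eta]=O(\eps/m)$ for every test function.

The errors above are negligible by Cauchy--Schwarz. So is the right side of
\eqref{eq:r2}, by summation by parts and
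$\sum_k\norm{q_k^2}^2\lesssim m^2\Sigma$.

Suppose that $U_k=O(m^3\sqrt\Sigma)$ and that
$\sum_{|i|\le1}b_i(k\theta)U_{k+i}$ is negligible. Suppose also that on compact
subintervals the $b_i$ are uniformly smooth and $\sum b_i\ge1/2$. Testing
against $\eta/\sum b_i$ gives $U[\eta]=O(\eps/m)+\theta\,U[\tilde\eta]$ for
another test function $\tilde\eta$. Four iterations show that $U$ is
negligible. This applies to $X_k$ by \eqref{eq:r2}, and to $P_-q_k$ by
\eqref{eq:r3}. Consequently
\begin{equation}\label{eq:negl}
 L^*Ru_k,\qquad(I-P)q_k,\qquad\Lambda^{1/2}u_k,\qquad\Lambda^{1/2}R^*q_k
 \qquad\text{are negligible.}
\end{equation}

\emph{Step 4: the pair.}
Fix a test function with $\eta(\pi-t)=-\eta(t)$ and $\int\eta\cos=1$. By
\eqref{eq:negl} we may replace $l_k=Lu_k$ by $q_{k-1}-q_k$ in averages.
Summation by parts in \eqref{eq:r1} then gives
\begin{equation}\label{eq:avg}
 L^*q[\eta_0]=\sin\theta\;u[\eta_1]+O(\eps/m),\qquad
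 Lu[\eta_1]=\sin\theta\;q[\eta_2]+O(\eps/m).
\end{equation}
The test functions here do not depend on the chain. Up to $O(\theta)$ they are
$\eta_0=\eta$, $\eta_1=\frac12(\eta\cot-\eta')$ and $\eta_2=\eta_1'$.

Both $\eta_0$ and $\eta_2$ are odd about $\pi/2$ up to $O(\theta)$, and
$\cos^k\theta=1+O(\theta)$. So the term $\beta$ in \eqref{eq:modes} contributes
only $O(\theta\norm\beta)=O(\eps)$ to $P_+q[\eta_i]$ for $i=0,2$. Therefore
\[
 q[\eta_i]=\alpha_iq_0+O(\eps),\qquad
 \alpha_i=\theta\sum_k\eta_i(k\theta)\cos^k\theta\cos k\theta,\qquad
 \alpha_0=1+O(\theta).
\]
For the ideal chain with parameter $D$ all errors vanish, and \eqref{eq:avg}
shows that $\alpha_2=\alpha_0$ exactly. Thus we may replace $\eta_2$ by
$\eta_0$ in \eqref{eq:avg}. Evaluating $\ip{Lu[\eta_1]}{q[\eta_0]}$ with each
relation gives $\norm{u[\eta_1]}=\norm{q[\eta_0]}+O(\eps)$. Let $e$ and $f$ be
the normalizations of $R^*q[\eta_0]$ and $u[\eta_1]$. Then $e=x+O(\eps)$, and
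\eqref{eq:negl} and \eqref{eq:avg} give the remaining bounds.
\end{proof}

\section{The exact endpoint for six or more factors}

\begin{lemma}[Pairs of small defect are close]\label{lem:close}
Suppose that two pairs in one chain have defects at most a small $\eps$, and
that one of their angles lies in $[\theta/2,2\theta]$. Then their vectors differ
by $O(\eps)$ and their angles by $O(\eps/m)$.
\end{lemma}
\begin{proof}
Mark the second pair by tildes, and let $a,\tilde a$ be the sines of the angles.
Clearly $e-\tilde e$ and $e'-\tilde e'$ are $O(\eps)$. Evaluating
$\ip{Lf}{\tilde e'}$ in two ways gives
$a\ip{e'}{\tilde e'}=\tilde a\ip f{\tilde f}+O(\eps/m)$. Together with the
symmetric relation, this gives $a-\tilde a=O(\eps/m)$. Hence
\[
 L(f-\tilde f)=O(\eps/m),\qquad
 a(f-\tilde f)=L^*(e'-\tilde e')+O(\eps/m).
\]
Pairing the second relation with $f-\tilde f$ yields
$\norm{f-\tilde f}^2\lesssim\eps^2+\eps\norm{f-\tilde f}$.
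\end{proof}

\begin{proof}[Completion of Theorem~\ref{thm:main}]
Let $m\ge6$ and $\lambda=m^2/n\le1/C_0$. Take the chain of
Proposition~\ref{prop:chain} and discard the levels above $m$, which do not
affect $a_m$. Then $\kappa_j-1\le4j/n\le1/m$. By \eqref{eq:power}, the first $m$
powers of $M$ are bounded, and this remains true under perturbations of norm
$O(1/m)$. Assume $a_m\le\min p_m$. We show that the chain is ideal.

\emph{Step 1: a best pair.}
Let $M_1$ be the unweighted matrix, and let $\Sigma$ and $q_k^j$ refer to it.
Telescoping gives
\begin{equation}\label{eq:telescope}
 \ip x{(M^m-M_1^m)x}=\sum_{k=1}^{m-2}\sum_{j\ge1}(\kappa_j-1)
 \ip{(R+L)(M^*)^{m-1-k}x}{q_k^j}.
\end{equation}
By \eqref{eq:slack1} this is $O(\frac mn(1+\sqrt{m\Sigma}))$. The same estimate
for an ideal chain gives $\min p_m\le-\cos^m\theta+O(m/n)<0$. Hence
$m\Sigma\lesssim\lambda(1+\sqrt{m\Sigma})$, so $m\Sigma\lesssim\lambda$.

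By Lemmas~\ref{lem:pair} and~\ref{lem:close} and compactness, there is a pair
$(e,f)$ of least defect. Its defect $\eps$ and angle $\vartheta$ satisfy
\[
 \eps\lesssim\sqrt\lambda,\qquad m|\vartheta-\theta|\lesssim\sqrt\lambda .
\]

\emph{Step 2: rotating the chain.}
Compose the map $(L,R):H_1\to G_0\oplus G_1$ with the rotation through $\tau/m$
in the plane of $e',f'$, oriented to increase the angle. For real $\tau$ this
gives a chain with the same $\Lambda$. Give it the weights
$(1,z,\kappa_2,\kappa_3,\dots)$ and call its $m$th moment $F(\tau,z)$. Let
$F_0(\tau,z)$ be $p_m(\cos^2(\vartheta+\tau/m))$ with $\kappa$ replaced by $z$.
Both functions are entire, and $a_m=F(0,\kappa)$. We claim that
\begin{equation}\label{eq:complex}
 |F_0|\lesssim1,\qquad|F-F_0|\lesssim\eps^2\qquad
 \text{for complex }|\tau|\le1,\ |z-1|\le1/m .
\end{equation}

Split $H$ along the plane of $e,f$, and $G$ along the plane of $e',f'$. Since
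$Lf-\sin\vartheta\,e'$ is orthogonal to $e'$,
\[
 \norm{Re}^2=1-O(\eps^2/m^2),\qquad
 \norm{Rf}^2=\cos^2\vartheta-O(\eps^2/m^2).
\]
So the plane blocks of $R,L$ are within $O(\eps^2/m^2)$ of an ideal chain. The
off-diagonal blocks are $O(\eps/m)$; for $R^*$ use $R^*R=I-L^*L-\Lambda$. The
rotation and the weights preserve this structure, so the same holds for the
resulting matrix $M$. Telescope against its block diagonal part, once for the
off-diagonal blocks and twice for the plane block. For $k\le m$, the
off-diagonal blocks of $M^k$ are $O(\eps)$, and its plane block is the ideal one
up to $O(\eps^2)$. As $x$ is $(1-O(\eps^2))e$ plus a vector of norm at most
$\eps$ orthogonal to the plane, \eqref{eq:complex} follows.

\emph{Step 3: rotation cannot remove the defect.}
Let $\Sigma(\tau)$ be the unweighted slack of the rotated chain. We claim that,
for a small absolute $c>0$,
\begin{equation}\label{eq:transverse}
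 m\Sigma(\tau)\gtrsim\eps^2\qquad(-c\le\tau\le c).
\end{equation}
We may assume that Lemma~\ref{lem:pair} applies and gives a pair in the rotated
chain of defect $\tilde\eps\le\eps$, since otherwise the claim is immediate.
The old pair has defect $O(\eps)$ there. By Lemma~\ref{lem:close} the two pairs
differ by $O(\eps)$. So the rotations through $-\tau/m$ in their two planes
differ by $O(|\tau|\eps/m)$. It follows that the new pair has defect
$O(\tilde\eps+|\tau|\eps)$ in the original chain. Minimality gives
$\eps\lesssim\tilde\eps\lesssim\sqrt{m\Sigma(\tau)}$ if $c$ is small.

\emph{Step 4: restoring the weights.}
Apply \eqref{eq:telescope} to the rotated chain with $z=1$. Only the levels
$j\ge2$ contribute, and there the first vector in each inner product is
$O(\eps)$ by Step 2. By \eqref{eq:slack1} and \eqref{eq:transverse},
\begin{equation}\label{eq:start}
 F(\tau,1)+\cos^m\theta
 \ge\Sigma(\tau)-O\Bigl(\frac mn\,\eps\sqrt{m\Sigma(\tau)}\Bigr)
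 \ge(1-O(\lambda))\Sigma(\tau)\ge\frac{c'\eps^2}m
\end{equation}
for an absolute $c'>0$.

By \eqref{eq:limit}, $F_0(\cdot,1)$ attains its minimum $-\cos^m\theta$ at
$\tau=m(\theta-\vartheta)=O(\sqrt\lambda)$, with second derivative at least
$1/3$. Decrease $c$, and then increase $C_0$. By \eqref{eq:complex} and
Cauchy's estimates, both $\partial_\tau^2F$ and $\partial_\tau^2F_0$ are at
least $1/4$ on $[-c,c]\times[1,\kappa]$. On that rectangle we also have
\[
 \partial_\tau(F-F_0)=O(\eps^2),\qquad
 \partial_z(F-F_0)=O(m\eps^2),\qquad
 \partial_\tau\partial_zF_0=O(m).
\]
The minimizers of $F$ and $F_0$ over $\tau\in[-c,c]$ therefore differ by
$O(\eps^2)$. The envelope formula now gives
\[
 \frac d{dz}\Bigl(\min_\tau F-\min_\tau F_0\Bigr)=O(m\eps^2).
\]
Integrate from $1$ to $\kappa\le1+4/n$ and use \eqref{eq:start}:
\[
 a_m\ge\min_\tau F(\tau,\kappa)
 \ge\min p_m+\bigl(c'-O(\lambda)\bigr)\frac{\eps^2}m .
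\]
For large $C_0$ this forces $\eps=0$ and $a_m=\min p_m$. The chain is ideal with
parameter $\cos^2\vartheta$. Every such $\vartheta$ lies within
$O(\sqrt\lambda/m)$ of $\theta$, where $p_m(\cos^2\vartheta)$ is strictly
convex. So the parameter is unique.
\end{proof}

\section{All equality cases and a dimension bound}

\begin{proof}[Proof of Theorem~\ref{thm:equality}]
We have shown that $x$ is extremal exactly when its chain is ideal with
parameter $y$. It remains to translate this condition.

The condition $\Lambda x=0$ means $Sx=x$. Then \eqref{eq:generating} gives
$u_1=\sum_i(A_ix-x)\otimes z_i$. So $\Lambda u_1=0$ means $SA_ix=A_ix$. The
condition $l_1=gq_0$ means $A_i^{1/2}(A_ix-x)=(n-1)gA_i^{1/2}x$, which is
equivalent to $A_i^2x=\nu A_ix$. Given these three conditions,
\[
 \Bigl(\sum_iz_iA_i\Bigr)^2x=yZ^2x+\chi yZu_1+v_2^2 .
\]
Comparing coefficients shows that $v_2^2=0$ is the last relation in
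\eqref{eq:J}. Conversely, summing the relations \eqref{eq:J} over $l$ gives
$(A_iS+SA_i)x=2A_ix$. So $SA_ix=A_ix$ is automatic, and the equivalence is
proved.

Since $p_m(0)=0$ and $p_m(1)=1$, we have $0<y<1$ and $\nu>1$. If every $A_i$
were invertible, then $A_ix=\nu x$ for all $i$, contradicting $Sx=x$.

Put $\alpha_i=\ip x{A_ix}$. By \eqref{eq:J} there are numbers $d_i$ with
\[
 \ip{A_ix}{A_lx}=\tfrac12\chi y(\alpha_i+\alpha_l)-\kappa y+\delta_{il}d_i .
\]
If $d\le n-2$, some nonzero $(t_i)$ satisfies $\sum t_iA_ix=0$ and
$\sum t_i=0$. Then $\sum t_i\alpha_i=0$, so $t_id_i=0$ for all $i$. Hence
$d_i=d_l=0$ for two indices, and $\norm{A_ix-A_lx}^2=d_i+d_l=0$. Now
\eqref{eq:J} gives $(\chi y-\nu)A_ix=\kappa yx$. So $x$ is an eigenvector of
$A_i$ with nonzero eigenvalue, which must be $\nu$. Thus
\[
 0=\nu^2-\chi y\nu+\kappa y=\kappa g\bigl((n-1)^2g-1\bigr).
\]
This is the case $\varphi=0$ of \eqref{eq:trig}, where $p_m\ge0$. It
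contradicts $p_m(y_*)<0$.
\end{proof}

\section{Consequences and the limits of the formula}

\begin{corollary}[The best constant independent of $n$]
Let $m\ge4$. If $B_i\succeq0$ and $\sum_iB_i\preceq I$, then
\[
 \sum_{i_1,\dots,i_m\ \mathrm{distinct}}B_{i_1}\cdots B_{i_m}
 \succeq-\cos^m(\pi/m)\,I .
\]
No better constant works for all $n$.
\end{corollary}
\begin{proof}
Pad the family with zero matrices to size $n$ and put $A_i=nB_i$. The sum is
unchanged, and its best lower bound for this $n$ is
$\frac{n!}{(n-m)!\,n^m}\mu(m,n)$. As $n\to\infty$, Theorem~\ref{thm:main} shows
that this tends to the minimum of $\cos^{m-1}\varphi\cos(m-1)\varphi$. By
\eqref{eq:limit}, that minimum is $-\cos^m(\pi/m)$.
\end{proof}

\begin{corollary}[The four-factor Recht--R\'e inequality]
For all $n\ge4$, every feasible tuple satisfies $\norm{\Av_4(A)}\le1$.
\end{corollary}
\begin{proof}
By \eqref{eq:four} and $\chi\le3$, we have $\mu(4,n)\ge-2048/2187$. For the
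upper bound, use $\norm{v_2^2}\le\kappa\norm{q_1^1}$ and
$\norm{u_2}^2\ge\ip{u_1}{u_2}-\frac14\norm{u_1}^2$ in \eqref{eq:a4}. Since
$\kappa^2-\kappa\le11/4$, \eqref{eq:u12} and \eqref{eq:first} give
\[
 a_4\le\ip{q_1}{Pq_1}-\ip{l_1}{q_1}+\tfrac14\ip{l_1}{q_0}-\tfrac{11}4\Fl_1 .
\]
The scalar forms are
\[
 s^3q_0^2+\sigma(3+2s)q_0l_1-(\tfrac74-s)l_1^2
 \le\Bigl(s^3+\frac{\sigma^2(3+2s)^2}{7-4s}\Bigr)q_0^2\le\frac{q_0^2}s .
\]
The last step uses $\sigma(3+2s)^2\le12\le2(1+s)(7-4s)$ and
$1/s-s^3\ge2\sigma(1+s)$. Summing and using \eqref{eq:one} gives $a_4\le1$.
\end{proof}

The hypothesis $n\ge C_0m^2$ cannot be replaced by one of smaller order.

\begin{proposition}[The quadratic range is necessary]
Suppose that $3\mid n$, $m^2/n\to\infty$ and $m/n\to0$. Then
\[
 \min_{[0,1]}p_m\ge-1-(1+o(1))\frac mn,\qquad
 \mu(m,n)\le-1-(3-o(1))\frac mn .
\]
\end{proposition}
\begin{proof}
In \eqref{eq:trig}, $p_m\ge0$ if $\varphi$ is imaginary or
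$0\le\varphi\le1/m$. For $1/m\le\varphi\le\pi/2$ we have
$|p_m|\le e^{m/(n-1)}(1+m^2/(n-1)^2)^{1/2}$. This proves the first bound.

Take the family \eqref{eq:family} of size $n/3$ with $s=1$ and
$\varphi=3\pi/m$. Let three copies act on the three factors of
$(\R^{n/3})^{\otimes3}$. The resulting $n$ matrices are feasible. By
Proposition~\ref{prop:family}, the quadratic form of $\Av_m$ at $e^{\otimes3}$
is the expectation of $p_{k_1}p_{k_2}p_{k_3}$. Here the polynomials are those
for size $n/3$, and $k_i$ counts the indices drawn from copy $i$. Each $k_i$ has
mean $m/3$ and variance at most $m$. So $\delta_i=(k_i-1)\varphi-\pi$ has
second moment $O(1/m)$. By \eqref{eq:trig},
\[
 p_{k_i}=-1-\frac{3k_i}n+O\Bigl(\delta_i^2+\frac1m+\frac{m^2}{n^2}\Bigr).
\]
Multiply the three expressions and take expectations.
\end{proof}

\section{Conclusion}

The simplex family \eqref{eq:family} solves the lower-endpoint problem for up to
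five factors, and for every product length once $n\ge C_0m^2$. For $m\ge4$ in
this range, the relations \eqref{eq:J} describe all extremizers.

We have not computed $C_0$. The exact endpoint for $m\ge6$ and $n<C_0m^2$ is not
determined here, and the last proposition shows that different extremizers must
appear in part of that range. Locating the transition is a natural next
question. The representation of Proposition~\ref{prop:chain} holds for all
$m\le n$ and remains available for it.

\section{Disclosure}

The arguments and the manuscript were produced by an AI system, without computer
algebra or formal verification. The numerical values from \cite{LL} are quoted
only for comparison, and no proof depends on them.

\begin{thebibliography}{99}
\bibitem{AJZ} W.~Albar, M.~Junge and M.~Zhao. Noncommutative versions of the
arithmetic-geometric mean inequality. arXiv:1703.00546, 2017.
\bibitem{DS} C.~De Sa. Random reshuffling is not always better.
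\emph{Advances in Neural Information Processing Systems} 33, 2020.
\bibitem{FTT} K.~Fan, O.~Taussky and J.~Todd. Discrete analogs of inequalities
of Wirtinger. \emph{Monatsh. Math.} 59:73--90, 1955.
\bibitem{FM} Y.~Filmus and E.~Mossel. Harmonicity and invariance on slices of
the Boolean cube. \emph{Probab. Theory Related Fields} 175:721--782, 2019.
\bibitem{LL} Z.~Lai and L.-H.~Lim. Recht--R\'e noncommutative
arithmetic-geometric mean conjecture is false. \emph{ICML}, PMLR
119:5608--5617, 2020.
\bibitem{Pearcy} C.~Pearcy. An elementary proof of the power inequality for the
numerical radius. \emph{Michigan Math. J.} 13:289--291, 1966.
\bibitem{RR} B.~Recht and C.~R\'e. Toward a noncommutative arithmetic-geometric
mean inequality: conjectures, case-studies, and consequences. \emph{COLT},
PMLR 23:11.1--11.24, 2012.
\bibitem{Zhang} T.~Zhang. A note on the matrix arithmetic-geometric mean
inequality. \emph{Electron. J. Linear Algebra} 34:283--287, 2018.
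\bibitem{Zhao} J.~Zhao. Sharpness and rigidity of the two-factor Recht--R\'e
lower bound. arXiv:2610.00155, 2026.
\bibitem{Zhao4} J.~Zhao. A rank-one counterexample to a four-matrix
operator-norm conjecture. arXiv:2612.13728, 2026.
\end{thebibliography}

\end{document}
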